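\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ph}{\varphi}
\newcommand{\nn}{\mathsf n}
\newcommand{\mm}{\mathsf m}
\newcommand{\ls}{\ell_\star}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{A critical weight for the direct approximation of $L^2$-weighted null controls for the linear heat equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

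\begin{document}
\maketitle

\begin{abstract}
We study the null control of the heat equation which minimizes the $L^2$-norm with weight $\rho_0=\exp(K/(T-t)^p)$, $p>1$. The mixed method of M\"unch and Souza computes weighted controls by discretizing the normalized adjoint state $\psi=\rho_0^{-1}\ph$ on the whole space-time cylinder, although the cost bounds $\psi$ only on the control region. We ask which weights make $\psi$ regular everywhere. Assume that the coefficients are smooth and independent of time, and that the associated wave equation is observable, with minimal time $2\ls$. We prove that $\psi$ is $C^\infty$ and flat at $t=T$, for every initial state, if $p>3$, or if $p=3$ and $K>\ls^6/(3\pi^2)$. In one dimension, for constant diffusion and a control acting on a proper subinterval, both the exponent and the constant are sharp: below the threshold, $\psi$ is not square integrable unless the initial state lies in a closed hyperplane. Above the threshold, we deduce algebraic convergence rates for space-time approximations of the optimal control.
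\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)-} 93B05, 35K05, 30H20, 65M60

\tableofcontents

\section{Introduction. The weighted null controllability problem}

Let $\Om\subset\mathbb R^N$ be a smooth bounded domain, $\om\subset\Om$ a nonempty open set and $T>0$. We write $Q_T=\Om\times(0,T)$ and $q_T=\om\times(0,T)$, and denote by $\|\cdot\|$ and $\|\cdot\|_\om$ the norms of $L^2(\Om)$ and $L^2(\om)$. Let $A=-\nabla\cdot(c(x)\nabla)+d(x)$ with Dirichlet conditions, where $c$ is symmetric positive definite, $d\ge0$, and both are smooth on $\overline\Om$. We set $L=\partial_t+A$ and $L^\star=-\partial_t+A$.

Given a real $y_0\in L^2(\Om)$, we consider the extremal problem
\begin{equation}\label{P}
\left\{
\begin{array}{l}
\displaystyle\text{Minimize }\ \frac12\iint_{q_T}\rho_0^2\,|v|^2\,dx\,dt\\[2mm]
\text{Subject to }\ Ly=v\,1_\om,\quad y(\cdot,0)=y_0,\quad y(\cdot,T)=0.
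\end{array}\right.
\end{equation}
Its solution is $v=\rho_0^{-2}\ph\,1_\om$, where $L^\star\ph=0$. This follows by duality from the observability inequality of \cite{FI,LR}: for $0\le s_1<s_2$,
\begin{equation}\label{obs}
\|e^{-s_2A}f\|^2\le C_{s_1,s_2}\int_{s_1}^{s_2}\|e^{-sA}f\|_\om^2\,ds\qquad\forall f\in L^2(\Om).
\end{equation}

For $\rho_0=1$, the computation of $\ph$ is severely ill-posed \cite{CGL,MuZ}. The reason is the singularity of $\ph$ at $t=T$. For boundary control in one dimension and a datum made of one Fourier mode, Micu and Zuazua \cite{MiZ} proved that $\ph(\cdot,T)$ belongs to no Sobolev space of negative order. Fern\'andez-Cara and M\"unch \cite{FCM} obtained strongly convergent approximations for a different cost, which has Carleman weights and also involves the state.

M\"unch and Souza \cite{MS} treat \eqref{P} itself through a mixed formulation. They take $\rho_0=(T-t)^{3/2}e^{K/(T-t)}$ and, to absorb the singularity of $\ph$, approximate by finite elements on $Q_T$ the normalized variable
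\[
\psi:=\rho_0^{-1}\ph .
\]
They observe a slow convergence and leave its proof open. Now the cost only ensures that $\psi\in L^2(q_T)$. This raises a question which, to our knowledge, has not been considered: \emph{is there a weight for which $\psi$ is a regular function on the whole of $\overline{Q_T}$, and how fast must it blow up?} One cannot simply enlarge $\rho_0$ until it dominates $\ph$, since $\ph$ depends on $\rho_0$ and becomes more singular with it.

We study this question for the weights
\begin{equation}\label{weight}
\rho_0(t)=\exp\Big(\frac K{(T-t)^p}\Big),\qquad K>0,\quad p>1 .
\end{equation}
The answer involves the wave equation. We assume throughout that, for some $\ell>0$,
\begin{equation}\label{wave}
\|f\|^2\le C\int_{-\ell}^{\ell}\|e^{-i\sigma\sqrt A}f\|_\om^2\,d\sigma\qquad\forall f\in L^2(\Om;\mathbb C),
\end{equation}
and we call $\ls$ the infimum of these $\ell$. Inequality \eqref{wave} holds under the geometric control condition in time $2\ell$ \cite{BLR}. In one dimension it is no restriction. For $s>0$, define
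\begin{equation}\label{ED}
E_\ell(s):=\frac{(p+1)\,\ell^2}{8s},\qquad
D_\ell(s):=\frac{\pi\sqrt{pK}}{(p-1)\,\ell}\;s^{-(p-1)/2},\qquad
K_\star:=\frac{\ls^6}{3\pi^2}.
\end{equation}
Our main estimate (Theorem \ref{th:upper}) is
\begin{equation}\label{main}
\|\psi(\cdot,T-s)\|\le C\,e^{E_\ell(s)-D_\ell(s)}\,\|y_0\|\qquad\text{for every }\ell>\ls .
\end{equation}
The factor $e^{-D_\ell}$ is a decay on $\om$ which is forced by optimality. The factor $e^{E_\ell}$ is the loss in passing from $\om$ to $\Om$. The decay prevails when
\begin{equation}\label{super}
p>3,\qquad\text{or}\qquad p=3\ \text{ and }\ K>K_\star ,
\end{equation}
and then $\psi\in C^\infty(\overline{Q_T})$. For $A=-c\,\partial_x^2$ on $(0,1)$ and $\om$ a proper subinterval, we prove that \eqref{main} fails for every $\ell<\ls$, for all $y_0$ outside a closed hyperplane (Theorem \ref{th:lower}). The critical scale is thus $\exp(K/(T-t)^3)$, far above the Carleman scale. We do not settle the case $p=3$, $K=K_\star$, nor the range $p\le1$, to which the weight of \cite{MS} belongs.

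The closest earlier results are of two kinds. For the wave equation, a smooth time weight makes the optimal control as regular as the data \cite{DL,EZ1}. We know of no parabolic counterpart, and our result may be read as one. For the heat equation, Miller \cite{Mi} and Ervedoza and Zuazua \cite{EZ2} deduced from wave observability inequalities with a loss $e^{\ell^2/(2s)}$, and Boulard, Hayat and Tr\'elat \cite{BHT} recently showed that such a loss is unavoidable. These results concern arbitrary adjoint solutions, observed without weight, and give no decay for the optimal one. Proposition \ref{pr:obs} is a weighted relative of \cite{EZ2}, with a different proof.

The decay is the main point, and its proof borrows three ideas. The Laplace transform is an isometry into a Bergman-type space when the time weight is completely monotone (see \cite{JPP}). An extremal function of a Bergman space defines a representing measure \cite{He}. Exponential multipliers turn positivity into decay, as in Agmon's estimates \cite{Ag}. The proof of optimality is modeled on the relation between the winding number and the index of a Toeplitz operator.

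Section \ref{sec:upper} contains the proof of \eqref{main} and of the regularity of $\psi$. Section \ref{sec:lower} shows the optimality in one dimension. In Section \ref{sec:num} we derive error estimates under \eqref{super}. In particular, in one dimension and for $y_0\in H^1_0$, a stabilized version of the scheme of \cite{MS} converges with order one. Section \ref{sec:concl} lists some open questions, and two elementary lemmas are proved in the Appendix.

\section{Control of minimal weighted $L^2$-norm: behavior near the final time}\label{sec:upper}

\subsection{Notation}

In Sections \ref{sec:upper} and \ref{sec:lower} we use the variable $s=T-t$. Let $(\mu_j,e_j)_{j\ge1}$ be the eigenpairs of $A$. An \emph{adjoint solution} is a map $\ph:(0,\infty)\to L^2(\Om;\mathbb C)$ such that $\ph(s+s')=e^{-s'A}\ph(s)$. It extends holomorphically to $\Re s>0$, with $\|\ph(s)\|=\|\ph(\Re s)\|$. We denote by $\FF$ the linear span of the solutions $e^{-\mu_js}e_j$. We set
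\[
\Phi(s)=Ks^{-p},\qquad \psi=e^{-\Phi}\ph,\qquad a(g,\ph)=\int_0^Te^{-2\Phi}(g,\ph)_\om\,ds .
\]
By \eqref{obs}, the completion of $\FF$ for $a$ consists of adjoint solutions. The \emph{optimal solution} is the element $\ph$ of this completion such that
\begin{equation}\label{opt}
a(g,\ph)=-(g(T),y_0)\qquad\forall g\in\FF .
\end{equation}
It is real, $a(\ph,\ph)\le C\|y_0\|^2$, and $\|\ph(s)\|\le C_s\|y_0\|$ for each $s>0$.

The function $e^{-\Phi(s)-\mu s}$ is maximal when $\mu=-\Phi'(s)$, so the weight associates a frequency with each time. Accordingly, we set
\[
\Lambda=-\Phi',\quad b=\frac{\Phi''}{2\sqrt\Lambda},\quad s_\zeta=\Big(\frac{pK}\zeta\Big)^{\frac1{p+1}},\quad b_\mu=b(s_\mu),\quad
\gamma=\frac{p-1}{2(p+1)},\quad\beta=\frac p{p+1}.
\]
Here and below $\zeta=\mu+i\eta$ with $\mu\ge0$, and powers are principal. Note that $\Lambda(s_\mu)=\mu$ and $0<\gamma<\frac12<\beta$. The functions $D_\ell(s_\zeta)$ and $\sqrt\zeta\,s_\zeta$ are constant multiples of $\zeta^\gamma$, while $b_\mu$ is a multiple of $\mu^{1-\gamma}$ and $E_\ell(s_\mu)$ is a multiple of $\mu^{1-\beta}$. Moreover,
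\begin{equation}\label{rel}
E_\ell=\frac{\ell^2\Phi''}{8\Lambda}=\frac{\ell^2b^2}{2\Phi''},\qquad \frac d{d\mu}D_\ell(s_\mu)=\frac\pi{4\ell\, b_\mu}.
\end{equation}

Fix $\ell_0>0$. For $\eps\in[0,1]$, we regularize $D_{\ell_0}$ by
\[
w(\zeta)=D_{\ell_0}\big(s_{\zeta/(1+\eps\zeta)}\big),\qquad W(s)=w(\Lambda(s)).
\]
The function $W$ is nonnegative, is bounded if $\eps>0$, and increases to $D_{\ell_0}$ as $\eps\to0$. Differentiation gives
\begin{equation}\label{w}
|w'(\zeta)|\le\frac{\pi}{4\ell_0\,b_{|\zeta|}}=C|\zeta|^{\gamma-1},\qquad |W'(s)|+s|W''(s)|\le C\sqrt{\Lambda(s)}.
\end{equation}
For an adjoint solution $\ph$, we define
\[
\nn=\nn(\ph):=\Big(\int_0^\infty e^{2W}\|\psi\|_\om^2\,ds\Big)^{1/2},\qquad
\mm_\ell=\mm_\ell(\ph):=\sup_{s>0}\,e^{W(s)-E_\ell(s)}\|\psi(s)\| .
\]
The positive constants $C$ and $c_0$ may change from line to line. All constants and all $o(\cdot)$ terms are \emph{uniform in $\eps$ and $\ph$}.

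If $\nn(\ph)<\infty$, then $\ph$ is a limit of elements of $\FF$, both for $\nn$ and pointwise in $s$. Indeed, $e^{W-\Phi}$ increases near $0$ and lies between two positive constants elsewhere. The translations $\ph\mapsto\ph(\cdot+\delta)$ are therefore uniformly bounded, hence strongly continuous, for this weight. It then suffices to truncate the eigenfunction expansion of $\ph(\cdot+\delta)$.

\subsection{Complex times and weighted observability}

The first lemma propagates smallness on $\om$ from real to complex times.

\begin{lemma}\label{le:complex}
Let $\ell>0$, $\kappa\in(0,1)$ and $\tau(s)=\ell/(2\sqrt{\Lambda(s)})$. For $s$ small enough and $\kappa\le|q|\le1$, every adjoint solution satisfies
\[
\|\ph(s+iq\tau(s))\|_\om\le(\nn+\mm_\ell)\exp\Big(\Phi(s)-W(s)+\big(2|q|-q^2+2\kappa\big)E_\ell(s)\Big).
\]
\end{lemma}

\begin{proof}
By conjugation we may take $q>0$, and we may assume $0<\nn+\mm_\ell<\infty$. Write $\tau=\tau(s)$ and $E=E_\ell(s)=\Phi''(s)\tau^2/2$. Since $p>1$, $\tau/s\to0$ as $s\to0$. Hence, uniformly for $|u|\le\kappa^{-1/2}$,
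\[
\Phi(s+\tau u)=\Phi(s)-\Lambda(s)\tau u+Eu^2+o(E),\quad W(s+\tau u)=W(s)+O(1),\quad E_\ell(s+\tau u)=E+o(E).
\]
On the rectangle $\{\xi=u+iq:\ |u|\le\kappa^{-1/2},\ 0\le q\le1\}$, consider the holomorphic function
\[
F(\xi)=(\nn+\mm_\ell)^{-1}\exp\big(W(s)-\Phi(s)+\Lambda(s)\tau\xi-(1+\kappa)E\xi^2+2iE\xi\big)\,\ph(s+\tau\xi).
\]
The definition of $\mm_\ell$ gives
\[
\|F(\xi)\|_\om\le\exp\big(E\,[(1-q)^2+\kappa q^2-\kappa u^2+o(1)]\big).
\]
This is at most $e^{(\kappa+o(1))E}$ on the top side and on the lateral sides. On the bottom side, the definition of $\nn$ gives $\int\|F(u)\|_\om^2\,du\le\tau^{-1}e^{o(E)}=e^{o(E)}$. The function $\|F\|^2_\om$ is subharmonic. We compare it with a constant plus the half-plane Poisson integral of its bottom values, and get
\[
\|F(iq)\|_\om^2\le e^{(2\kappa+o(1))E}+\frac{e^{o(E)}}{\pi q}\le e^{4\kappa E}\qquad(\kappa\le q\le1).
\]
This implies the claim.
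\end{proof}

\begin{proposition}\label{pr:obs}
Let $\ell>\ls$. For each $\delta>0$ there are $s_\delta,C_\delta>0$ such that every adjoint solution satisfies
\begin{equation}\label{wobs}
\mm_\ell\le\delta\,\nn+C_\delta\|\ph(s_\delta)\|.
\end{equation}
In particular, $\mm_\ell\le C\nn$ by \eqref{obs}.
\end{proposition}

\begin{proof}
By density we may take $0\ne\ph\in\FF$. The supremum defining $\mm_\ell$ is then attained at some $s>0$. If $s\ge s_\delta$, \eqref{wobs} is clear, since $\|\ph\|$ decreases. It remains to treat small $s$.

Let $\bar\mu$ and $\mathcal V$ be the mean and the variance of the spectral measure of $A$ at the unit vector $f=\ph(s)/\|\ph(s)\|$. At $s$ we have $(\log\|\ph\|)'=-\bar\mu$ and $(\log\|\ph\|)''=2\mathcal V$. The first and second order conditions at the maximum, together with \eqref{w}, give
\[
\bar\mu=\Lambda+W'-E_\ell'=(1+o(1))\Lambda,\qquad 2\mathcal V\le\Phi''-W''+E_\ell''\le2\Phi''.
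\]
Fix $\ell_1\in(\ls,\ell)$ and apply \eqref{wave} on $(-\ell_1,\ell_1)$. As the integrand is at most one, there is $\sigma$ with $c_0\le|\sigma|\le\ell_1$ and $\|e^{-i\sigma\sqrt A}f\|_\om\ge c_0$. Put $\theta=\sigma/(2\sqrt{\bar\mu})$. From $\theta\mu=\sigma\sqrt\mu-\theta\bar\mu+\theta(\sqrt\mu-\sqrt{\bar\mu})^2$ and $|e^{ix}-1|^2\le2|x|$, we get
\[
\|e^{-i\theta A}f-e^{i\theta\bar\mu}e^{-i\sigma\sqrt A}f\|^2\le2|\theta|\,\mathcal V/\bar\mu\le C\Phi''\Lambda^{-3/2}=O(s^{(p-1)/2}).
\]
Thus $\|\ph(s+i\theta)\|_\om\ge c_0\|\ph(s)\|=c_0\,\mm_\ell\,e^{\Phi-W+E_\ell}$.

The ratio $|\theta|/\tau(s)=|\sigma|/\ell+o(1)$ stays in a compact subset of $(0,1)$. Lemma \ref{le:complex}, with $\kappa$ small, therefore gives $\mm_\ell\le Ce^{-c_0/s}(\nn+\mm_\ell)$. This yields \eqref{wobs} if $s\le s_\delta$ and $s_\delta$ is small.
\end{proof}

\subsection{The Laplace transform of the control}

Expanding the exponential in series, we find
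\begin{equation}\label{cm}
e^{2\Phi(s)}=\int_{[0,\infty)}e^{-2\mu s}\,d\varpi(\mu),\qquad
\varpi=\delta_0+\sum_{n\ge1}\frac{(2^{p+1}K)^n\,\mu^{np-1}}{n!\,\Gamma(np)}\,d\mu\ \ge0 .
\end{equation}
Let $\EE_s$ be the expectation for the probability measure $e^{-2\Phi(s)-2\mu s}d\varpi(\mu)$, and let $Y=(\mu-\Lambda(s))/b(s)$. For each real $j$, as $s\to0$,
\[
\EE_s\,e^{jY}=\exp\Big(2\Phi\big(s-\tfrac j{2b}\big)-2\Phi(s)-\tfrac{j\Lambda}b\Big)=\exp\big(O(\Phi''/b^2)\big)\to1 .
\]
Since $Y^2e^{j|Y|}\le C_j(\cosh((j+1)Y)-1)$ for $j\ge0$, it follows that
\begin{equation}\label{mom}
\EE_s\,e^{j|Y|}=O(1),\qquad\EE_s\big[Y^2e^{j|Y|}\big]\to0\qquad\text{as }s\to0 .
\end{equation}
Also, by \eqref{w} and the inequality $|u^\gamma-1|\le|u-1|$,
\begin{equation}\label{wY}
|w(\mu)-W(s)|\le C|\mu^\gamma-\Lambda(s)^\gamma|\le C|Y| .
\end{equation}

We equip the closed right half-plane with the measure $d\Pi=d\eta\,d\varpi(\mu)/2\pi$. We write $[U]_S^2=\int_Se^{2w(\mu)}\|U\|_\om^2\,d\Pi$, and omit $S$ when it is the whole half-plane. Plancherel's theorem in $\eta$ shows that
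\begin{equation}\label{pl}
U(\zeta)=\int_0^\infty f(\mu,s)\,e^{-\zeta s-2\Phi}\ph\,ds\quad\Longrightarrow\quad
[U]^2=\int_0^\infty\EE_s\big[e^{2w(\mu)}|f(\mu,s)|^2\big]\,\|\psi(s)\|_\om^2\,ds .
\end{equation}
Let $V$ be the function obtained with $f=1$, that is, the Laplace transform of $e^{-2\Phi}\ph$. Then
\begin{equation}\label{equiv}
c_0\,\nn\le[V]\le C\,\nn .
\end{equation}
Indeed, $\EE_se^{2w}$ is comparable to $e^{2W(s)}$ for $s\le s_0$ small, by \eqref{mom}, \eqref{wY} and Jensen's inequality. For $s\ge s_0$, both lie between two positive constants.

We now show that $V$ is negligible outside the region
\[
\PP=\{\zeta:\ \mu\ge\mu_0,\ |\eta|\le\ell'\,b_\mu\}.
\]
For use in Section \ref{sec:lower}, we treat at the same time the functions
\[
V_k(\zeta):=e^{2\pi k\sqrt\zeta\,s_\zeta}\,V(\zeta_k),\qquad\zeta_k:=(\sqrt\zeta+k\pi)^2,\qquad k=0,1,2,\dots
\]

\begin{lemma}\label{le:tail}
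Let $0<\ell<\ell'$ and $k\ge0$. If $\nn$ and $\mm_\ell$ are finite, then
\[
\int_{\PP^c}e^{2w(\mu)+4|w(\zeta)-w(\mu)|}\,\|V_k\|_\om^2\,d\Pi\le o(1)\,\nn^2+C_{\mu_0}\mm_\ell^2\qquad\text{as }\mu_0\to\infty .
\]
\end{lemma}

\begin{proof}
By conjugation we may take $\eta\ge0$. Both $|\zeta^\gamma-\mu^\gamma|$ and $|w(\zeta)-w(\mu)|$ are at most $C\Delta$, where
\[
\Delta:=\min(\eta^\gamma,\mu^{\gamma-1}\eta)\le\mu^{\gamma-\beta}\eta^\beta .
\]
We move the path of integration defining $V(\zeta_k)$ to the ray $(1-i\vartheta)s$, where $\vartheta>0$ and $p(p+1)\vartheta^2\le1/4$. On this ray,
\[
2\Re\Phi((1-i\vartheta)s)\ge2\Phi(s)-\vartheta^2s^2\Phi''(s)\ge\tfrac74\Phi(s),\qquad
\Re\big((1-i\vartheta)\zeta_k\big)\ge\mu+\vartheta\eta+2\pi k\sqrt\mu .
\]
The bound $\|\ph(s)\|\le C\mm_\ell\,e^{5\Phi(s)/4-\mu_1s}$ justifies the change of path. We obtain
\begin{equation}\label{ray}
\|V_k(\zeta)\|_\om\le2e^{C\Delta}\int_0^\infty e^{-2\Phi+\vartheta^2s^2\Phi''-(\mu+\vartheta\eta)s+2\pi k\sqrt\mu\,(s_\mu-s)}\,\|\ph(s-i\vartheta s)\|_\om\,ds .
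\end{equation}

\emph{The case $\mu<\mu_0$.} Fix $\vartheta$. Since $\Phi(s)/2+\vartheta\eta s\ge c_0\eta^\beta$, \eqref{ray} gives $\|V_k\|_\om\le C_{\mu_0}\mm_\ell\exp(C\eta^\gamma-c_0\eta^\beta)$. This region contributes at most $C_{\mu_0}\mm_\ell^2$.

\emph{The case $\mu\ge\mu_0$ and $\eta=r\ell b_\mu$, with $r\ge r_0:=\ell'/\ell>1$.} Fix $0<q\le\min(\frac12,r_0-1)$ and take $\vartheta=q\,\tau(s_\mu)/s_\mu$. Put
\[
s=us_\mu,\quad E=E_\ell(s_\mu),\quad\Phi_\mu=\Phi(s_\mu),\quad\Psi(\mu)=\Phi_\mu+\mu s_\mu,\quad J(u)=u^{-p}-1+p(u-1)\ge0 .
\]
Then
\[
\Phi(s)+\mu s=\Psi(\mu)+\Phi_\mu J(u),\qquad\vartheta^2s^2\Phi''(s)=2q^2Eu^{-p},\qquad\vartheta\eta s=2qrEu .
\]
Since $\mu^{2\gamma}/\Phi_\mu\to0$, we also have
\[
w(\mu)-W(s)+2\pi k\sqrt\mu\,(s_\mu-s)\le C\mu^\gamma\big(|u^{-(p-1)/2}-1|+(1-u)^+\big)\le C\mu^\gamma\sqrt{J(u)}\le\tfrac12\Phi_\mu J(u)+C .
\]
Let $\kappa>0$ be small. We bound $\|\ph(s-i\vartheta s)\|_\om$ by Lemma \ref{le:complex} when $|u-1|\le\kappa$, noting that $\vartheta s=qu^{-(p-1)/2}\tau(s)$. Otherwise we bound it by $\mm_\ell\,e^{\Phi-W+E/u}$. The integrand in \eqref{ray} is then at most $C(\nn+\mm_\ell)e^{-\Psi(\mu)-w(\mu)+Q(u)}$, with the following bounds on $Q$.

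For $|u-1|\le\kappa$,
\[
Q\le E\big(q^2+2q+O(\kappa)-2qr(1-\kappa)\big)\le-c_0Er
\]
once $\kappa$ is fixed small enough, because $q^2+2q<2qr_0$. For $|u-1|>\kappa$, we have $J(u)\ge c_0(u+u^{-p})$, and $\Phi_\mu/E\to\infty$. Hence, for large $\mu$,
\[
Q\le-\tfrac12\Phi_\mu J+E(u^{-p}+u^{-1})-2qrEu\le-u-E(u^{-p}+2qru)\le-u-c_0Er^\beta .
\]
Finally, $\Delta\le C\mu^{\gamma(1-\beta)}r^\beta=o(E)\,r^\beta$. Altogether,
\[
e^{w(\mu)+2|w(\zeta)-w(\mu)|}\,\|V_k(\zeta)\|_\om\le C(\nn+\mm_\ell)\,e^{-\Psi(\mu)-c_0Er^\beta}.
\]
The integral in $\eta$ of the square is at most $C(\nn+\mm_\ell)^2\exp(-2\Psi(\mu)-c_0\mu^{1-\beta})$. By \eqref{cm}, $\varpi([0,\mu])\le e^{2\Psi(\mu)}$. As $\Psi'(\mu)=s_\mu$ is bounded for $\mu\ge1$, we get $\int_j^{j+1}e^{-2\Psi}d\varpi\le C$ for $j\ge1$. Summing over $j\ge\mu_0-1$ ends the proof.
\end{proof}

\subsection{Decay and regularity of the normalized adjoint state}

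We now use optimality. The next proposition holds for any $\ell>0$, a fact needed in Section \ref{sec:lower}.

\begin{proposition}\label{pr:decay}
Let $0<\ell<\ell_0$. The optimal solution satisfies $\nn\le C(\|y_0\|+\mm_\ell)$, uniformly in $\eps\in(0,1]$.
\end{proposition}

\begin{proof}
Here $\nn$ is finite because $\eps>0$, and we may assume that $\mm_\ell$ is finite. Let
\[
\tilde y=-y_0+\int_T^\infty e^{-(s-T)A}\,1_\om e^{-2\Phi}\ph\,ds,\qquad\text{so that }\|\tilde y\|\le C\|y_0\|.
\]
Then \eqref{opt} reads $\int_0^\infty e^{-2\Phi}(g,\ph)_\om\,ds=(g(T),\tilde y)$. By density we may take $g=\ph(\cdot+\delta)$ with $\delta\ge0$. Using \eqref{cm} and Plancherel's theorem, we get
\begin{equation}\label{repr}
\int m(\zeta)\,\|V(\zeta)\|_\om^2\,d\Pi=\sum_jm(\mu_j)\,(\ph(T),e_j)\,(e_j,\tilde y)
\end{equation}
for $m(\zeta)=e^{-\delta\zeta}$. Integrating against $\delta^ne^{-\delta}d\delta$, we see that \eqref{repr} holds for all polynomials in $(1+\zeta)^{-1}$. The measure $\|V\|^2_\om\,d\Pi$ is finite. So, by uniform approximation, \eqref{repr} holds for every $m$ which is holomorphic in the half-plane and continuous on its closure, including at infinity.

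We take $m=e^{2w}$. Since $2w(\mu)\le C+\mu T/2$, the right-hand side of \eqref{repr} is at most $C\|\ph(T/2)\|\|\tilde y\|\le C\|y_0\|^2$. Choose $\ell'\in(\ell,\ell_0)$. On $\PP$, \eqref{w} gives
\[
|2w(\zeta)-2w(\mu)|\le\frac{\pi\ell'}{2\ell_0}<\frac\pi2,\qquad\text{hence}\qquad\Re e^{2w(\zeta)}\ge c_0\,e^{2w(\mu)},
\]
with $c_0$ independent of $\mu_0$. We take the real part of \eqref{repr} and use Lemma \ref{le:tail} on $\PP^c$. This gives
\[
c_0[V]^2\le C\|y_0\|^2+o(1)\,\nn^2+C_{\mu_0}\mm_\ell^2 .
\]
We conclude by \eqref{equiv}, taking $\mu_0$ large.
\end{proof}

\begin{theorem}\label{th:upper}
Assume \eqref{weight} and \eqref{wave}. Let $y_0\in L^2(\Om)$, let $\ph$ be the optimal solution, $\psi=e^{-\Phi}\ph$, and let $y$ be the controlled state.
\begin{enumerate}
\item For every $\ell>\ls$ and $0<s\le T$,
\[
\int_0^Te^{2D_\ell}\|\psi\|_\om^2\le C\|y_0\|^2,\qquad\|\psi(s)\|\le Ce^{E_\ell(s)-D_\ell(s)}\|y_0\| .
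\]
\item If \eqref{super} holds, there is $\kappa>0$ such that, for all integers $j,k\ge0$ and $0<s\le T$,
\[
\|\partial_s^jA^k\psi(s)\|+e^{\Phi(s)}\|y(\cdot,T-s)\|\le C_{j,k}\,e^{-\kappa/s}\|y_0\| .
\]
In particular $\psi\in C^\infty(\overline{Q_T})$, and all its derivatives vanish at the final time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\ell_0=\ell$ and $\ell_1\in(\ls,\ell)$. Propositions \ref{pr:decay} and \ref{pr:obs} give, for $\eps>0$,
\[
\nn\le C(\|y_0\|+\mm_{\ell_1})\le C\delta\,\nn+C_\delta\|y_0\| .
\]
Hence $\nn\le C\|y_0\|$, and then $\mm_\ell\le C\|y_0\|$. We let $\eps\to0$.

(ii) For $p=3$ we have $D_\ell-E_\ell=(\pi\sqrt{3K}-\ell^3)/(2\ell s)$, and for $p>3$ we have $E_\ell=o(D_\ell)$. So, under \eqref{super}, (i) gives $\|\psi(s)\|\le Ce^{-2\kappa/s}\|y_0\|$ for some $\kappa>0$. With $\delta=s^{p+1}/(2T^p)$, we have $\|A^k\ph(s)\|\le C\delta^{-k}\|\ph(s-\delta)\|$ and $\Phi(s-\delta)\le\Phi(s)+C$. Since $\partial_s\psi=(\Lambda-A)\psi$, the bounds on $\psi$ follow.

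For the state, let $F(t)=\Phi(T-t)+\kappa/(T-t)$. Put $z_j=e^F(y,e_j)$, $f_j=e^F(v1_\om,e_j)$ and $F_j(t)=F(t)-\mu_jt$. As $y(\cdot,T)=0$,
\[
z_j(t)=e^{F_j(t)-F_j(0)}z_j(0)+\int_0^te^{F_j(t)-F_j(t')}f_j(t')\,dt'=-\int_t^Te^{F_j(t)-F_j(t')}f_j(t')\,dt' .
\]
The function $F_j$ is convex. We use the first formula if $F_j'(t)\le0$ and the second otherwise, so that the exponentials are at most one. Thus $|z_j(t)|\le|z_j(0)|+\int_0^T|f_j|$. Minkowski's inequality gives
\[
e^{F(t)}\|y(\cdot,t)\|\le C\|y_0\|+\int_0^Te^{\kappa/s}\|\psi\|_\om\,ds\le C\|y_0\| .\qedhere
\]
\end{proof}

\section{Optimality of the threshold: the one dimensional case}\label{sec:lower}

In this section $\Om=(0,1)$, $A=-c\,\partial_x^2$ with $c$ constant, and $\om=(x_1,x_2)\ne\Om$. It is classical, by d'Alembert's formula, that \eqref{wave} holds for every $\ell$ larger than
\[
\ls=\max(x_1,1-x_2)/\sqrt c .
\]
This is the only fact about waves that we use. Theorems \ref{th:upper} and \ref{th:lower} together confirm that this number is the infimum.

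\begin{theorem}\label{th:lower}
Assume \eqref{weight}.
\begin{enumerate}
\item For every $\ell\in(0,\ls)$ there is a nonzero $G\in L^2(0,1)$ such that, whenever $(y_0,G)\ne0$, the optimal solution satisfies
\[
\int_0^Te^{2D_\ell}\|\psi\|_\om^2\,ds=\infty,\qquad\limsup_{s\to0}\,e^{D_\ell(s)-E_\ell(s)}\|\psi(s)\|=\infty .
\]
\item Let $1<p<3$, or $p=3$ and $K<K_\star$. Then, for $y_0$ outside a closed hyperplane of $L^2(0,1)$, we have $\limsup_{s\to0}s\log\|\psi(s)\|>0$ and $\psi\notin L^2(Q_T)$.
\end{enumerate}
\end{theorem}

Rescaling time replaces $(c,K,T)$ by $(1,Kc^p,cT)$ and preserves the statement. After a reflection, we may therefore assume that $c=1$ and $\ls=x_1\ge1-x_2$. Thus $\mu_n=n^2\pi^2$.

We take $\ell_0<\ls$ and, unless otherwise stated, $\eps=0$. The real part of $e^{2w}$ is then no longer positive on the region where $V$ concentrates. We restore positivity by composing with shifts which raise the Fourier index. These shifts miss the lowest mode, and the resulting extra degree of freedom produces $G$.

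\subsection{A coercive form}

Let $\Theta(x,\sigma)=\sigma^+(x_2-x)+\sigma^-(x-x_1)$, where $\sigma^\pm=\max(\pm\sigma,0)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{le:symbol}
If $\ell_0<\ls$ is close enough to $\ls$, there are $\ell'>\ls$ and a real polynomial $P(z)=\sum_{k\ge1}\chi_kz^k$, without constant term, such that
\[
H(x,\sigma):=P\big(e^{i\pi(x+\sigma)}\big)\,e^{-i\pi\sigma/(2\ell_0)}
\]
satisfies $\Re H\ge c_0-C\Theta$ on $\overline\om\times[-\ell',\ell']$.
\end{lemma}

\begin{lemma}\label{le:ode}
Let $\zeta=\mu+i\sigma b_\mu$, with $|\sigma|\le\ell'$ and $\mu$ large. For $U\in H^2(\om)$, put $U^\pm=\frac12\big(U\pm U'/(i\sqrt{\bar\zeta})\big)$. Then
\[
\Re\int_\om\big(H(x,\sigma)U^++H(-x,\sigma)U^-\big)\,\overline U\,dx\ge c_0\|U\|_\om^2-Cb_\mu^{-2}\|U''+\bar\zeta U\|_\om^2 .
\]
\end{lemma}

We fix such $\ell_0$, $\ell'$ and $P$, and some $\ell_1\in(\ls,\ell')$. We define a linear map $\TT:\FF\to\FF$ by
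\[
\TT\big(e^{-\mu_ns}\sin n\pi x\big)=\frac{n\pi}{1+n\pi}\sum_{k\ge1}\chi_k\,e^{2w(\mu_n)+2\pi k\sqrt{\mu_n}\,s_{\mu_n}}\;e^{-\mu_{n+k}s}\sin(n+k)\pi x .
\]
The coefficients are $O(\exp(C\mu_n^\gamma))$, so that
\begin{equation}\label{late}
\|\TT g(s)\|\le C\|g(s/2)\|\qquad\text{for }s\ge T .
\end{equation}

\begin{proposition}\label{pr:garding}
For all $g,\tilde g\in\FF$,
\[
|a(\TT g,\tilde g)|\le C\,\nn(g)\,\nn(\tilde g),\qquad\Re a(\TT g,g)\ge c_0\,\nn(g)^2-C\,\mm_{\ell_1}(g)^2 .
\]
\end{proposition}

\begin{proof}
Let $a_\infty$ be defined as $a$, with $(0,T)$ replaced by $(0,\infty)$. By \eqref{late}, $|(a_\infty-a)(\TT g,\tilde g)|\le C\mm_{\ell_1}(g)\mm_{\ell_1}(\tilde g)$. As $\mm_{\ell_1}\le C\nn$, it suffices to treat $a_\infty$. Let $V$ and $\tilde V$ be the transforms associated with $g$ and $\tilde g$. We write $\nn=\nn(g)$, $\sigma=\eta/b_\mu$ and $R=\partial_x^2V+\bar\zeta V$. The symbol $o(1)$ refers to $\mu_0\to\infty$.

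\emph{Step 1.} We claim that
\begin{equation}\label{small}
\Big[\frac R{1+b_\mu}\Big]\le C\nn,\qquad\Big[\frac R{1+b_\mu}\Big]_\PP+\big[V_k-e^{-i\pi k\sigma}V\big]_\PP\le o(1)\,\nn .
\end{equation}
The function $e^{-2\Phi}g$ is annihilated by $\partial_s-\partial_x^2-2\Lambda$. So $R/(1+b_\mu)$ has the form \eqref{pl}, with
\[
f=2(\mu-\Lambda(s))/(1+b_\mu).
\]
Next, put $X=\sqrt\mu\,(s-s_\mu)$ and $z=(\zeta_k-\zeta)/\sqrt\mu$. Then
\[
V_k(\zeta)=e^{2\pi k\sqrt\zeta\,(s_\zeta-s_\mu)-k^2\pi^2s_\mu}\Big(V(\zeta)+\int_0^\infty(e^{-zX}-1)\,e^{-\zeta s-2\Phi}g\,ds\Big).
\]
On $\PP$ we have $s_\zeta-s_\mu=-i\eta(1+o(1))/\Phi''(s_\mu)$, so the prefactor equals $e^{-i\pi k\sigma}+o(1)$. Also $|z|\le C_1$ on $\PP$. We regard $z$ as an independent variable and apply Cauchy's formula on the circle $|z|=2C_1$. It then suffices to estimate the last integral for each fixed $z$ on this circle. It has the form \eqref{pl}, with $f=e^{-zX}-1$.

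Both functions $f$ satisfy $|f|\le C|Y|e^{C|Y|}$ for $s\le1$. For the second, this follows from $|X|\le C|Y|$: with $\mu=u\Lambda(s)$, we have $X=s\sqrt\Lambda\,(u^{1/2}-u^\gamma)$ and $Y=\frac2{p+1}s\sqrt\Lambda\,(u-1)$. For the first, it follows from $b(s)\le C(1+b_\mu)e^{|Y|}$. This is clear if $\mu\ge\Lambda/2$, and otherwise $|Y|\ge c_0s^{-(p-1)/2}$.

By \eqref{mom} and \eqref{wY}, $e^{-2W(s)}\EE_s[e^{2w}|f|^2]$ is therefore arbitrarily small for $s\le s_0$, if $s_0$ is small. For $s\ge s_0$ and $\mu$ large, $e^{2w}|f|^2\le e^{\mu s}$, and so
\[
\EE_s\big[1_{\mu\ge\mu_0}e^{2w}|f|^2\big]\le\int_{\mu\ge\mu_0}e^{-\mu s_0}\,d\varpi=o(1).
\]
For the first function $f$, moreover, $\EE_s[e^{2w}|f|^2]$ is bounded on $s\ge s_0$. Now \eqref{pl} gives \eqref{small}.

\emph{Step 2.} Let $Z_k=e^{2w(\zeta)}\tilde V_k/(1+\sqrt\zeta)$. We claim that
\begin{equation}\label{ident}
a_\infty(\TT g,\tilde g)=\sum_k\chi_k\int\Big(\sqrt{\bar\zeta}\,\cos(k\pi x)\,V+\sin(k\pi x)\,\partial_xV,\ Z_k\Big)_\om\,d\Pi .
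\end{equation}
Since $\tilde g\in\FF$, \eqref{ray} with $k=0$ and fixed $\vartheta$ gives $\|\tilde V(\zeta)\|_\om\le C\exp(-c_0|\zeta|^\beta)$. Hence $Z_k$ and $\sqrt\zeta Z_k$ belong to the Hardy space of the half-plane, and are Laplace transforms of $L^2$ functions.

Let $M_n$ be the Laplace transform of $e^{-2\Phi-\mu_ns}$. For any $Z$ in the Hardy space, Plancherel's theorem and \eqref{cm} give $\int M_n\overline Z\,d\Pi=\overline{Z(\mu_n)}$, integrating first in $\eta$. For $g=e^{-\mu_ns}\sin n\pi x$ we have $V=M_n\sin n\pi x$. Both sides of \eqref{ident} are then equal to
\[
\sum_k\chi_k\big(\sin(n+k)\pi x,\ n\pi Z_k(\mu_n)\big)_\om ,
\]
and \eqref{ident} follows by linearity.

\emph{Step 3.} The interpolation inequality on the interval $\om$ gives
\[
\|\partial_xV\|_\om\le C(1+|\zeta|)^{1/2}\Big(\|V\|_\om+\frac{\|R\|_\om}{1+b_\mu}\Big).
\]
The integrand in \eqref{ident} is thus bounded by $C\big(\|V\|_\om+\|R\|_\om/(1+b_\mu)\big)\,|e^{2w(\zeta)}|\,\|\tilde V_k\|_\om$. We use the Cauchy--Schwarz inequality, \eqref{equiv}, \eqref{small} and Lemma \ref{le:tail}. The contribution of $\PP$ is at most $C\nn(g)\nn(\tilde g)$, and that of $\PP^c$ is at most
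\[
\nn(g)\,\big(o(1)\,\nn(\tilde g)+C_{\mu_0}\mm_{\ell_1}(\tilde g)\big).
\]
This proves the first inequality.

Now take $\tilde g=g$. On $\PP$, by \eqref{rel},
\[
\sqrt\zeta\,Z_k=e^{2w(\mu)}\big(e^{i\pi\sigma/(2\ell_0)}+o(1)\big)V_k ,
\]
while the first factor in \eqref{ident} equals $\sqrt{\bar\zeta}\,(e^{ik\pi x}V^++e^{-ik\pi x}V^-)$. By \eqref{small}, the contribution of $\PP$ is
\[
\int_\PP e^{2w(\mu)}\int_\om\big(H(x,\sigma)V^++H(-x,\sigma)V^-\big)\overline V\,dx\,d\Pi+o(1)\,\nn^2 .
\]
By Lemma \ref{le:ode} and \eqref{small}, its real part is at least $c_0[V]_\PP^2-o(1)\nn^2$. By \eqref{equiv} and Lemma \ref{le:tail}, $[V]_\PP^2\ge(c_0-o(1))\nn^2-C_{\mu_0}\mm_{\ell_1}^2$. We conclude by fixing $\mu_0$ large and using Young's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Given $\ell<\ls$, we choose $\ell_0\in(\ell,\ls)$ as in Lemma \ref{le:symbol}. Let $\mathcal H$ be the Hilbert space of adjoint solutions with $\nn<\infty$, in which $\FF$ is dense. Let $\mathcal H_{n_0}$ be the closed span of the modes $n\ge n_0$. The form $a(\TT\cdot,\cdot)$ extends to a bounded form $B$ on $\mathcal H$.

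For $g\in\mathcal H_{n_0}$, we have
\[
\|g(s_\delta)\|\le e^{-\mu_{n_0}s_\delta/2}\|g(s_\delta/2)\|\le C_\delta\, e^{-\mu_{n_0}s_\delta/2}\,\nn(g).
\]
So Propositions \ref{pr:obs} and \ref{pr:garding} show that $B$ is coercive on $\mathcal H_{n_0}$ for some large $n_0$. By the Lax--Milgram theorem, each $f$ in the span of the modes $1,\dots,n_0$ determines linearly an element $g\in\mathcal H_{n_0}$ such that
\begin{equation}\label{ghost}
a(f,\tilde g)+B(g,\tilde g)=0
\end{equation}
for all $\tilde g\in\mathcal H_{n_0}$. Requiring \eqref{ghost} for the modes $1,\dots,n_0-1$ imposes $n_0-1$ linear conditions on $n_0$ unknowns. Hence there is $f\ne0$ for which \eqref{ghost} holds for all $\tilde g\in\mathcal H$.

Let $g_j\to g$ be finite sums of modes $n\ge n_0$. By \eqref{late} and \eqref{obs}, $(f+\TT g_j)(T)$ converges in $L^2(0,1)$ to some $G$. Since $\TT g_j$ contains only modes $n>n_0$, the first $n_0$ Fourier coefficients of $G$ are those of $f(T)$. Thus $G\neq0$. If the optimal solution $\ph$ belongs to $\mathcal H$, then \eqref{opt} and \eqref{ghost} give
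\[
-(G,y_0)=\lim_j\,a(f+\TT g_j,\ph)=a(f,\ph)+B(g,\ph)=0 .
\]
We may replace $G$ by a nonzero real or imaginary part.

Assume now that $(y_0,G)\ne0$. Then $\ph\notin\mathcal H$, that is,
\begin{equation}\label{div}
\int_0^Te^{2D_{\ell_0}}\|\psi\|_\om^2\,ds=\infty .
\end{equation}
As $D_{\ell_0}\le D_\ell$, this gives the first assertion of (i). If the second were false, $\mm_\ell(\ph)$ would be bounded uniformly in $\eps\in(0,1]$, because $W\le D_\ell$. Proposition \ref{pr:decay} would then contradict \eqref{div} as $\eps\to0$.

Under the assumptions of (ii), there are $\ell<\ls$ and $\kappa>0$ such that $E_\ell-D_\ell\ge\kappa/s$ for small $s$. By (i), $\|\psi(s_j)\|\ge e^{\kappa/s_j}$ along a sequence $s_j\to0$. As $\|\ph\|$ decreases, $\|\psi\|\ge c_0e^{\kappa/s_j}$ on $[s_j-s_j^{p+1},s_j]$. Hence $\psi\notin L^2(Q_T)$. \qed

\begin{remark}
A strong weight does not make $\ph$ regular. Since $D_\ell+E_\ell=o(\Phi)$, the two theorems give $\limsup_{s\to0}\Phi(s)^{-1}\log\|\ph(s)\|=1$ for the data of Theorem \ref{th:lower}\,(i). Condition \eqref{super} decides the sign of the next term in $\log\|\ph\|$.
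\end{remark}

\section{Numerical approximation}\label{sec:num}

We return to the variable $t$ and to any dimension, and we assume \eqref{wave} and \eqref{super}. The mixed formulation of \cite[Section 3.2]{MS} involves a second weight $\rho$. We choose $\rho=(T-t)^{-p-1}\rho_0$, so that the operator
\[
\LL\psi:=\rho^{-1}L^\star(\rho_0\psi)=(T-t)^{p+1}L^\star\psi-pK\psi
\]
has bounded coefficients. Let $\mathcal X=H^1(0,T;L^2(\Om))\cap L^2(0,T;D(A))$. For $r>0$, put
\[
\hat a_r(\psi,\tilde\psi)=(\psi,\tilde\psi)_{L^2(q_T)}+r(\LL\psi,\LL\tilde\psi)_{L^2(Q_T)},\qquad\hat l(\tilde\psi)=-\rho_0(0)\,(y_0,\tilde\psi(\cdot,0)).
\]
By \eqref{obs}, $\hat a_r$ defines a norm $\|\cdot\|_r$ on $\mathcal X$.

Let $\mathcal X_h\subset\mathcal X$ and $M_h\subset L^2(Q_T)$ be finite dimensional, and let $\alpha\ge0$. We look for $(\psi_h,\lambda_h)\in\mathcal X_h\times M_h$ such that
\begin{equation}\label{mixed}
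\left\{
\begin{array}{rcll}
\hat a_r(\psi_h,\tilde\psi)-(\lambda_h,\LL\tilde\psi)_{L^2(Q_T)}&=&\hat l(\tilde\psi),&\quad\forall\tilde\psi\in\mathcal X_h,\\[1mm]
(\LL\psi_h,\tilde\lambda)_{L^2(Q_T)}+\alpha(\lambda_h,\tilde\lambda)_{L^2(Q_T)}&=&0,&\quad\forall\tilde\lambda\in M_h,
\end{array}\right.
\end{equation}
and we set $v_h=\rho_0^{-1}\psi_h1_\om$. For $\alpha=0$ this is the scheme of \cite{MS}, with our weights. The term in $\alpha$ is the usual penalty stabilization, and the error analysis below is the standard one for such systems (see \cite{BF}). The new input is the regularity given by Theorem \ref{th:upper}. With $\lambda=\rho y$, we define
\[
\delta_h=\inf_{\tilde\lambda\in M_h}\sup_{\tilde\psi\in\mathcal X_h}\frac{(\tilde\lambda,\LL\tilde\psi)_{L^2(Q_T)}}{\|\tilde\lambda\|_{L^2(Q_T)}\|\tilde\psi\|_r},\qquad
\epsilon_1=\inf_{\tilde\psi\in\mathcal X_h}\|\psi-\tilde\psi\|_r,\qquad
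\epsilon_2=\inf_{\tilde\lambda\in M_h}\|\lambda-\tilde\lambda\|_{L^2(Q_T)} .
\]

\begin{theorem}\label{th:num}
Assume \eqref{wave} and \eqref{super}, and fix $r>0$.
\begin{enumerate}
\item If $\alpha+\delta_h^2>0$, then \eqref{mixed} has a unique solution, and
\[
\|\rho_0(v-v_h)\|_{L^2(q_T)}\le C\Big(\epsilon_1+\epsilon_2+\frac{\epsilon_1+\alpha\|y_0\|}{\sqrt{\alpha+\delta_h^2}}\Big).
\]
\item Let $N=1$ and $y_0\in H^1_0(\Om)$. On a regular family of rectangular meshes of size $h$, let $\mathcal X_h$ be the Bogner--Fox--Schmit space and $M_h$ the continuous piecewise bilinear space. If $\alpha=h^2$, then
\[
\|\rho_0(v-v_h)\|_{L^2(q_T)}\le C\,h\,\|y_0\|_{H^1_0(\Om)} .
\]
The same holds for $\alpha=0$, provided that $\delta_h\ge c_0h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{th:upper}, $\psi\in\mathcal X$, $\|\lambda\|_{L^2(Q_T)}\le C\|y_0\|$, and $\rho_0y\to0$ in $L^2(\Om)$ as $t\to T$. We test the state equation with $\rho_0\tilde\psi$ on $(0,T')$ and let $T'\to T$. Since $\LL\psi=0$, this shows that $(\psi,\lambda)$ satisfies \eqref{mixed} with $\alpha=0$.

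Let $\psi_I$ and $\lambda_I$ be the best approximations of $\psi$ and $\lambda$. Put $e=\psi_h-\psi_I$ and $f=\lambda_h-\lambda_I$. With scalar products in $L^2(Q_T)$,
\begin{equation}\label{err}
\begin{aligned}
\hat a_r(e,\tilde\psi)-(f,\LL\tilde\psi)&=\hat a_r(\psi-\psi_I,\tilde\psi)-(\lambda-\lambda_I,\LL\tilde\psi),\\
(\LL e,\tilde\lambda)+\alpha(f,\tilde\lambda)&=(\LL(\psi-\psi_I),\tilde\lambda)-\alpha(\lambda_I,\tilde\lambda).
\end{aligned}
\end{equation}
The first equation gives $\delta_h\|f\|_{L^2(Q_T)}\le\|e\|_r+C(\epsilon_1+\epsilon_2)$. Testing with $(e,f)$ and adding gives
\[
\|e\|_r^2+\alpha\|f\|^2_{L^2(Q_T)}\le C(\epsilon_1+\epsilon_2)\|e\|_r+C(\epsilon_1+\alpha\|y_0\|)\|f\|_{L^2(Q_T)} .
\]
Let $S^2=\|e\|_r^2+(\alpha+\delta_h^2)\|f\|_{L^2(Q_T)}^2$, and let $\epsilon$ be the bracket in (i). We obtain $S^2\le C\epsilon^2+C\epsilon S$, so that $S\le C\epsilon$. It remains to note that $\rho_0(v-v_h)=\psi-\psi_h$ on $q_T$. The same argument with zero right-hand sides gives uniqueness, hence existence.

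(ii) Theorem \ref{th:upper} gives $\|\psi\|_{H^4(Q_T)}\le C\|y_0\|$, so $\epsilon_1\le Ch^2\|y_0\|$ by interpolation. It also gives $L\lambda=\rho'y+\rho v1_\om\in L^2(Q_T)$, with norm at most $C\|y_0\|$. By parabolic regularity, $\|\lambda\|_{H^1(Q_T)}\le C\|y_0\|_{H_0^1}$. Hence $\epsilon_2\le Ch\|y_0\|_{H^1_0}$, and (i) applies.
\end{proof}

\begin{remark}
Higher orders are available, in any dimension and for any $y_0\in L^2(\Om)$. Suppose that $\mathcal X_h$ approximates the smooth elements of $\mathcal X$ with order $h^k$ in $\mathcal X$. Take $M_h=\{0\}$ and $r=h^{-k}$. The first equation of \eqref{err} gives $\|e\|_r\le\epsilon_1+r^{-1/2}\|\lambda\|_{L^2(Q_T)}$. Therefore $\|\rho_0(v-v_h)\|_{L^2(q_T)}=O(h^{k/2})$.
\end{remark}

\section{Concluding remarks and Perspectives}\label{sec:concl}

The weight $\rho_0$ decides whether the unknown of the normalized mixed method is smooth or not even square integrable. The threshold \eqref{super} is explicit and does not depend on $T$. For the test case of \cite{MS}, where $c=1/10$ and $\om=(0.2,0.5)$, we have $\ls^2=5/2$ and $K_\star\approx0.528$. The value $K=3/4$ used there is thus admissible once $T-t$ is replaced by $(T-t)^3$. We have not tracked the constants or run experiments, so the mesh size at which the asymptotic rates appear remains to be determined.

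Several cases are left open. At $p=3$, $K=K_\star$, the leading terms in \eqref{main} cancel, and a finer expansion is needed. For $p=1$, the region $\PP$ becomes a sector and our perturbative estimates no longer apply. We expect $\psi\notin L^2(Q_T)$ in that case too, but have not proved it. We do not know whether $K_\star$ is optimal in higher dimension, nor whether a suitable weight exists when \eqref{wave} fails. Finally, the proofs use analyticity in time, and so do not cover time-dependent potentials.

\section{Appendix}

\subsection{Appendix: proof of Lemma \ref{le:symbol}}

By compactness, it suffices to obtain $\Re H>0$ on the zero set of $\Theta$. This set is parametrized by $\xi=x+\sigma\in[x_1-\ell',x_2+\ell']$, with
\[
\sigma=\sigma(\xi)=(\xi-x_2)^+-(x_1-\xi)^+ .
\]
We look for an integer $j\ge1$ and a continuous real function $\theta$ such that $\theta_1(\xi):=\theta(\xi)+\pi-j\pi\xi$ is odd and $2$-periodic, and
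\begin{equation}\label{phase}
\Big|\theta(\xi)-\frac{\pi\sigma(\xi)}{2\ell_0}\Big|<\frac\pi2\qquad\text{on }[x_1-\ls,x_2+\ls]=[0,x_1+x_2].
\end{equation}
This is enough. Indeed, \eqref{phase} then persists on $[x_1-\ell',x_2+\ell']$ for some $\ell'>\ls$. We approximate $\theta_1$ uniformly by a sine polynomial $\Im Q(e^{i\pi\xi})$, with $Q$ a real polynomial. We then take for $P$ a Taylor polynomial of high degree of $-z^je^{Q(z)}$.

For $\ls/2\le\ell_0<\ls$ and $|\sigma|\le\ls$, note that
\begin{equation}\label{ph2}
0\le\pi|\sigma|\Big(\frac1\ls-\frac1{2\ell_0}\Big)<\frac\pi2 .
\end{equation}
If $x_1+x_2=1$, we take $j=2$ and $\theta=\pi\sigma/\ls$ on $[0,1]$. Then $\theta_1(0)=\theta_1(1)=0$, and \eqref{phase} is \eqref{ph2}.

If $x_1+x_2>1$, we take $j=1$, $\theta=\min(\pi\sigma/\ls,\xi-1)$ on $[0,1]$, and $\theta(2-\xi)=-\theta(\xi)$. Again $\theta_1(0)=\theta_1(1)=0$. On $[0,x_2]$, either $\theta=\pi\sigma/\ls$ and \eqref{ph2} applies, or $-1\le\theta\le\pi\sigma/(2\ell_0)\le0$. In both cases \eqref{phase} holds. On $[x_2,x_1+x_2]$ we have
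\[
\xi-1\le\theta\le\max(1,\pi\sigma/\ls),
\]
because $-\sigma(2-\xi)\le\sigma(\xi)$ for $\xi\ge1$. So $\theta-\pi\sigma/(2\ell_0)<\pi/2$ by \eqref{ph2}. For the lower bound, the function $\xi-1-\pi\sigma/(2\ell_0)$ is affine on this interval. Its values at the endpoints are $x_2-1$ and $x_1+x_2-1-\pi\ls/(2\ell_0)$. Both exceed $-\pi/2$ when $\ell_0$ is close to $\ls$. \qed

\subsection{Appendix: proof of Lemma \ref{le:ode}}

Write $b=b_\mu$, $R=U''+\bar\zeta U$ and $\mathcal E=\|U^+\|_\om^2+\|U^-\|_\om^2+b^{-2}\|R\|_\om^2$. As $\mu\to\infty$, we have $\sqrt\mu=o(b)$, $b=o(\mu)$ and $\Re\sqrt\zeta\sim\sqrt\mu$. From
\[
(U^\pm)'=\pm i\sqrt{\bar\zeta}\,U^\pm\pm\frac R{2i\sqrt{\bar\zeta}},
\]
we deduce
\begin{align}
(|U^\pm|^2)'&=\pm\frac{\sigma b}{\Re\sqrt\zeta}\,|U^\pm|^2+O\big(\mu^{-1/2}|R||U^\pm|\big),\label{d1}\\
(U^+\overline{U^-})'&=2i\,(\Re\sqrt\zeta)\,U^+\overline{U^-}+O\big(\mu^{-1/2}|R|(|U^+|+|U^-|)\big).\label{d2}
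\end{align}
By \eqref{d1}, $\sup_\om|U^\pm|^2\le Cb\mu^{-1/2}\mathcal E$. We multiply \eqref{d2} by $f\in C^1(\overline\om)$ and integrate by parts. This gives
\begin{equation}\label{cross}
\Big|\int_\om f\,U^+\overline{U^-}\,dx\Big|\le C\|f\|_{C^1}\,\frac b\mu\,\mathcal E=o(1)\,\|f\|_{C^1}\,\mathcal E .
\end{equation}

Next, we multiply \eqref{d1} by $x_2-x$ if $\pm\sigma\ge0$, and by $x_1-x$ otherwise. In both cases, the integral of the left-hand side is at most $\|U^\pm\|_\om^2$. Hence
\begin{equation}\label{loc}
\int_\om\Theta(x,\pm\sigma)\,|U^\pm|^2\,dx\le o(1)\,\mathcal E+Cb^{-1}\|R\|_\om\|U^\pm\|_\om .
\end{equation}
Since $P$ is real, $\Re H(\pm x,\sigma)=\Re H(x,\pm\sigma)\ge c_0-C\Theta(x,\pm\sigma)$. We insert $U=U^++U^-$ in the left-hand side of the lemma. By \eqref{cross}, \eqref{loc} and Young's inequality, it is at least
\[
c_0\big(\|U^+\|_\om^2+\|U^-\|_\om^2\big)-Cb^{-2}\|R\|_\om^2
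\]
for large $\mu$. The lemma follows. \qed

\end{document}
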